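# Model averaging for linear models with responses missing at random under an unknown selection probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weight choice criterion is proposed for averaging linear regression fits when responses are missing at random and no correct model for the selection probability is available. We assume that this probability and its estimate are bounded away from zero, that the errors have more than two moments, that a pilot model containing the candidates has small leverages, and that the oracle risk outgrows a complexity index. The method is then asymptotically optimal under one product condition. The condition holds if the estimated selection probability is uniformly consistent, at any rate. It also holds for an inconsistent estimate if the squared approximation error of the pilot is negligible against the oracle risk. For nested models with bounded orthonormal regressors, under a fourth moment condition on the approximation error, the selection probability needs no smoothness or structure, and the method matches an oracle that knows it. A counterexample shows that no estimator is always asymptotically optimal once the product condition is removed.

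**Keywords** Missing at random · Model averaging · Asymptotic optimality · Double robustness

## 1 Introduction

A regression model is usually one of several plausible approximations, and a weighted average of their fits can be more accurate than any one of them. A choice of weights is called asymptotically optimal if its squared error is asymptotically that of the best weights. For complete data, Hansen (2007) and Wan et al. (2010) proved this property for the Mallows criterion, and Liu and Okui (2013) allowed heteroscedasticity. Zhang (2021), Peng et al. (2025) and Peng (2026) weakened the restrictions on the candidates.

When responses are missing at random, the complete cases do not represent the whole sample. The usual correction involves the selection probability, that is, the probability of observing the response given the covariates.

Wei et al. (2021) applied the criterion of Liu and Okui to inverse probability weighted responses and proved asymptotic optimality. They require a correct parametric model for the selection probability, $O(\sqrt n)$ regressors in all, an oracle risk of larger order than $\sqrt n$, a summability condition on the individual risks, and at least four moments. They asked for a method that stays optimal when the selection model is wrong. Cross-validation criteria were studied by Wei and Wang (2021) and Xie et al. (2021). The closest answer known to us is that of Liang and Wang (2023), for partially linear models, who need the true selection probability to be a measurable function of the assumed one.

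Related results come from neighbouring problems. Under covariate shift, Zhang et al. (2026) prove optimality in fixed dimension when the uniform error of the importance weights is of smaller order than the oracle risk per observation. Doubly robust bounds based on sample splitting are known in causal inference (Lan and Syrgkanis 2023; Yang et al. 2023). There the outcome regression enters through its total error, variance included.

In this article we replace the parametric assumption by a product condition in which the outcome regression enters only through the approximation error of a pilot model. No sample splitting is used. Under the positivity, moment, leverage and oracle risk conditions of Sect. 3, we prove the following.

1. The product condition gives asymptotic optimality for general linear candidates, including those of Wei et al. (Theorem 1).
2. One procedure matches an oracle that knows the selection probability, provided that this probability is estimated uniformly consistently, or that the pilot is accurate and the errors are homoscedastic (Theorem 2).
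3. For nested series models with a fourth moment condition on the approximation error, both conclusions hold for every measurable selection probability bounded away from zero (Theorem 3).
4. Without the product condition, every estimator fails at some fixed distribution (Theorem 4).

Several ingredients are borrowed. A criterion that measures distance to a weighted least squares fit and adds a covariance penalty is used by Zhang et al. (2026), and the use of squared residuals follows Liu and Okui (2013). Wang (2023) observed that, for model selection, the bias of imputed responses matters far more than their variance. Augmented responses go back to Robins et al. (1994). Our treatment of nested models uses the idea of ordered smoothers (Kneip 1994), and the counterexample adapts an idea of Robins and Ritov (1997).

Section 2 describes the model and the procedure, Sect. 3 states the results, and Sect. 4 contains a discussion. The proofs are in the Appendix.

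## 2 Model framework and estimation procedure

### 2.1 Model framework

Let $(X_i,\delta_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,\delta,Y)$, whose law may depend on $n$. The covariates are always observed, and $Y_i$ is observed when $\delta_i=1$. We assume
$$Y_i=\mu_i+e_i,\quad E(e_i\mid X_i)=0,\quad E(e_i^2\mid X_i)=\sigma_i^2,\quad P(\delta_i=1\mid X_i,Y_i)=\pi(X_i)=\pi_i .$$
From now on $Y,\mu,e,\delta$ denote $n$-vectors, and $\mathbf X=(X_1,\dots,X_n)$. The target is $\mu$.

There are $M$ linear models, and $P_m$ is the orthogonal projection onto the column space of the $m$th design matrix. A *pilot model* is a subspace $\mathcal U\subset\mathbb R^n$, determined by $\mathbf X$, that contains all these column spaces. It may be their sum or something larger. Let $k=\dim\mathcal U$, let the columns of $Q$ be an orthonormal basis of $\mathcal U$, and put $P_u=QQ^\top$.

### 2.2 Estimation procedure

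Let $\hat\pi_i$ be any estimate of $\pi_i$ computed from $(\mathbf X,\delta)$. Put $W=\mathrm{diag}(\delta_i/\hat\pi_i)$, $\Delta=\mathrm{diag}(\delta_i)$ and
$$\Pi=Q(Q^\top WQ)^{-1}Q^\top W,\qquad \Pi_0=Q(Q^\top \Delta Q)^{-1}Q^\top \Delta ,$$
with generalized inverses if necessary. Thus $\Pi Y$ and $\Pi_0Y$ are the weighted and unweighted complete-case fits of the pilot model.

The candidate estimators are $H_1Y,\dots,H_KY$. Each matrix $H_l$ depends only on $(\mathbf X,\delta)$, has range in $\mathcal U$, and has a zero $i$th column when $\delta_i=0$. Examples are:

- $P_mWY$, the candidates of Wei et al. (2021);
- $P_m\Pi_0Y$, the least squares fit after regression imputation;
- $P_m\Pi Y$, the least squares fit to the augmented responses $\Pi Y+W(Y-\Pi Y)$;
- the complete-case fit of the $m$th model.

We call the $2M$ estimators $P_m\Pi_0Y$ and $P_m\Pi Y$ the *paired family*.

Let $\mathcal H_K$ be the unit simplex in $\mathbb R^K$, and let $H(\omega)=\sum_l\omega_lH_l$. Given a preliminary fit $f\in\mathbb R^n$, define
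$$\mathcal C(\omega;f)=\|\Pi Y-H(\omega)Y\|^2+2\sum_{i=1}^n\delta_i(Y_i-f_i)^2\{\Pi^\top H(\omega)\}_{ii}. \tag{1}$$
Residuals from a large pilot are overfitted, so we update them. Starting from $f^{(0)}=\Pi Y$, set
$$\omega^{(t)}\in\arg\min_{\omega\in\mathcal H_K}\mathcal C(\omega;f^{(t-1)}),\qquad f^{(t)}=H(\omega^{(t)})Y .$$
Each step is a convex quadratic program. We take $\hat\omega=\omega^{(\lceil\log n\rceil)}$ and estimate $\mu$ by $H(\hat\omega)Y$.

## 3 Theoretical properties

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Define
$$L(\omega)=\|\mu-H(\omega)Y\|^2,\qquad R(\omega)=E\{L(\omega)\mid\mathbf X,\delta\},\qquad \xi_n=\inf_{\omega\in\mathcal H_K}R(\omega).$$
Let $r=(I-P_u)\mu$ be the approximation error of the pilot, and let $B=\|r\|$. All fits lie in $\mathcal U$, so $\xi_n\ge B^2$. Let $\lambda=\max_i(P_u)_{ii}$, and let $d_n$ be the dimension of the sum of the row spaces of $\Pi,H_1,\dots,H_K$. For any mixture of the four examples, $d_n\le2k$.

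Limits are taken as $n\to\infty$, and $c,C$ are positive constants.

**(A1)** Almost surely $\pi_i\ge c$, $\sigma_i^2\ge c$ and $E(|e_i|^p\mid X_i)\le C$, for a fixed $p>2$. Also $E\mu_i^2\le C$.

**(A2)** With probability tending to one, $c\le\hat\pi_i\le1$ for all $i$ and $\|H_l\|\le C$ for all $l$.

**(A3)** $\lambda\log(2k)=o_p(1)$.

**(A4)** $\Gamma_n=o_p(\xi_n)$, where $\Gamma_n=\min(d_n,K^{1+2/p})$. For the paired family with nested models, one may instead take $\Gamma_n=\log n$.

**(A5)** $\sum_{i=1}^n(\hat\pi_i-\pi_i)^2r_i^2=o_p(\xi_n)$.

For the four examples, the bound on $\|H_l\|$ follows from the other conditions by Lemma 1(a).

**Theorem 1** *Under (A1)–(A5),*
$$\frac{L(\hat\omega)}{\inf_{\omega\in\mathcal H_K}L(\omega)}\xrightarrow{p}1\qquad\text{and}\qquad \frac{L(\hat\omega)}{\xi_n}\xrightarrow{p}1 . \tag{2}$$

**Remark 1** Since $B^2\le\xi_n$, Condition (A5) holds whenever $\max_i|\hat\pi_i-\pi_i|=o_p(1)$, with no rate. It also holds for every $\hat\pi$ allowed by (A2), including $\hat\pi_i\equiv1$, whenever $B^2=o_p(\xi_n)$. The variance of the pilot fit, which is of order $k$, may be much larger than $\xi_n$.

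**Remark 2** Suppose that Conditions (C1)–(C6) of Wei et al. (2021) hold with a correct selection model, and that one model contains all the others and serves as the pilot.

- Their (C1) and (C2) give (A1) and (A2), and their (C4) gives (A3).
- Their oracle risk $\xi_\pi$ is at most $B^2+Ck$, and their (C5) and (C6) give $k=o(\xi_\pi)$. Hence $k=o(B^2)$, and (A4) holds.
- Their estimate of $\pi$ is uniformly consistent, so (A5) holds.

Theorem 1 thus gives their conclusion for the new weights, with the same candidates, loss and oracle, and their (C3) is not needed. The calculation also shows that, in their regime, the largest model alone is asymptotically as good as the best average. Condition (A4) has no such consequence. If no model contains the others, (A3) is an additional requirement, since their (C4) bounds only the leverages of the individual models.

**Remark 3** For complete data, Zhang (2021) requires the oracle risk to dominate $K^2$ under four moments. With sub-Gaussian errors, Peng (2026) obtains a remainder of order $K$, and Peng et al. (2025) obtain a power of $\log n$ for nested models. Condition (A4) is of comparable strength. We do not claim that it is optimal.

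A wrong $\hat\pi$ may damage the candidates themselves, so we also compare with oracles that know $\pi$. For $\omega\in\mathcal H_M$ let $P(\omega)=\sum_m\omega_mP_m$ and
$$R^\circ(\omega)=\|\mu-P(\omega)\mu\|^2+\sum_i\frac{\sigma_i^2}{\pi_i}\{P(\omega)^2\}_{ii}.$$
This is the risk, given $\mathbf X$, of $P(\omega)$ applied to the ideal augmented responses $\mu_i+\delta_ie_i/\pi_i$. Let $\omega^\circ$ minimize it, and put $\xi^\circ=R^\circ(\omega^\circ)$ and $P^\circ=P(\omega^\circ)$. The oracle risk of Wei et al. is
$$\xi_\pi=\inf_{\omega\in\mathcal H_M}\Big[R^\circ(\omega)+\sum_i(\pi_i^{-1}-1)\mu_i^2\{P(\omega)^2\}_{ii}\Big]\ \ge\ \xi^\circ .$$

**Theorem 2** *Use the paired family, and assume (A1)–(A3) and $\Gamma_n=o_p(\xi^\circ)$. Suppose that either*

*(i) $\sigma_i^2\equiv\sigma^2$ and $B^2=o_p(\xi^\circ)$; or*

*(ii) $\sum_i(\hat\pi_i-\pi_i)^2[r_i^2+\{(P^{\circ})^2\}_{ii}]=o_p(\xi^\circ)$, which holds if $\max_i|\hat\pi_i-\pi_i|=o_p(1)$.*

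*Then (2) holds, and*
$$L(\hat\omega)\le\{1+o_p(1)\}\,\xi^\circ . \tag{3}$$

**Remark 4** Consider nested models of dimensions $m=1,\dots,k$, with $k=\lfloor n/\log^2n\rfloor$ and $\lambda=O(k/n)$. Suppose $\|(I-P_m)\mu\|^2\asymp nm^{-\gamma}$ uniformly in $m$, for some $\gamma>0$. If $m$ is a median of $\omega$, then $P(\omega)\succeq P_m/2$ and $I-P(\omega)\succeq(I-P_m)/2$. These matrices commute, so
$$\xi^\circ\ge c\min_m(m+nm^{-\gamma})\ge cn^{1/(1+\gamma)}.$$
This dominates both $\log n$ and $B^2\asymp n^{1-\gamma}\log^{2\gamma}n$. Under (A1) and homoscedasticity, Theorem 2 therefore applies for every $\gamma>0$ with $\hat\pi_i\equiv1$, so $\pi$ need not be estimated.

The next result assumes neither an accurate pilot nor a uniformly consistent $\hat\pi$. Let $X$ take values in $\mathbb R^d$ or $\mathbb R^\infty$. Take refining finite partitions $\mathcal P_n$ that generate the Borel sets and have $o(n/\log^2n)$ cells. The *histogram estimate* $\hat\pi_i$ is the response rate in the cell of $X_i$ if that cell contains at least $\log^2n$ sample points, and is $1$ otherwise.

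**Theorem 3** *Let the law of the data be fixed and satisfy (A1), and use the histogram estimate. Let $\phi_1(X),\phi_2(X),\dots$ be uniformly bounded and orthonormal. Suppose the $m$th model uses $\phi_1,\dots,\phi_m$, for $m\le k$, the last model is the pilot, and $k\log(2k)=o(n)$. Let $\rho_k$ be the error of the $L^2$ projection of the regression function onto $\phi_1,\dots,\phi_k$, and assume*
$$E\rho_k^4\le C(E\rho_k^2)^2 . \tag{4}$$

*(a) Every family of candidates satisfying (A2) and (A4) obeys (2).*

*(b) The paired family obeys (2) and (3) if $\min(k,\log n)=o_p(\xi^\circ)$.*

**Remark 5** Here $\pi$ is any measurable function bounded away from zero. Condition (4) holds if $k$ is fixed and $E\mu_i^4<\infty$. It also holds in the infinite-order regression $\mu_i=\sum_j\theta_j\phi_j(X_i)$ with an intercept and independent bounded regressors, for every square summable $\theta$. Part (a) covers the candidates of Wei et al. built from any misspecified selection model bounded away from zero, with the histogram used only in $\Pi$.

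Finally, (A5) cannot simply be deleted, whatever method is used.

**Theorem 4** *There are a covariate distribution, sample sizes $n_1<n_2<\cdots$, and two linear models for each $n_j$, with the following property. For every sequence of estimators $\bar\mu$, there is a fixed law with $0\le\mu_i\le2$, $1/4\le\pi_i\le3/4$ and $N(0,1)$ errors such that, along $n=n_j$, Conditions (A1)–(A4) hold for the candidates $P_m\Pi_0Y$ with $\hat\pi_i\equiv1$, and*
$$\limsup_{j\to\infty}P\Big[\|\bar\mu-\mu\|^2\ge1.3\max\Big\{\inf_\omega L(\omega),\ \xi_\pi\Big\}\Big]\ge\frac12 .$$

## 4 Discussion

Under (A1)–(A4), the robustness sought by Wei et al. (2021) is attainable when the errors in $\hat\pi$ are small wherever the approximation error of the pilot is substantial. In the example behind Theorem 4, the approximation error concentrates on a shrinking region where the selection probability cannot yet be learned. Condition (4) excludes this kind of concentration.

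The results are asymptotic, and no numerical study is reported. Theorem 3 holds at each fixed law and is not claimed to be uniform in $\pi$. Selection probabilities that approach zero, and responses not missing at random, are not treated.

## Appendix

The constants $c,C$ may change from line to line. Probability bounds are derived conditionally on $\mathbf X$ or on $(\mathbf X,\delta)$, with nonrandom constants, on events of probability tending to one. The resulting stochastic orders therefore also hold unconditionally. Write $|Z|_p$ for the $L^p$ norm given $(\mathbf X,\delta)$. Under this conditioning the $e_i$ are independent and, since responses are missing at random, have the same laws as given $\mathbf X$.

We use three known facts.

**(F1)** (Tropp 2012, Theorem 1.1.) If $S$ is a sum of independent positive semidefinite $k\times k$ matrices of norm at most $a$, and $ES=I$, then $P(\|S-I\|\ge t)\le2k\exp\{-t^2/(3a)\}$ for $0<t<1$.

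**(F2)** (Burkholder 1973, with Minkowski's inequality.) Martingale differences satisfy $|\sum_iD_i|_p^2\le C_p\sum_i|D_i|_p^2$.

**(F3)** (Móricz 1976, Theorem 1.) Let $p>2$, $Z_0=0$ and $0=t_0\le t_1\le\dots\le t_M$. If $|Z_m-Z_l|_p\le a(t_m-t_l)^{1/2}$ for all $l<m$, then $\big|\max_m|Z_m|\big|_p\le C_p\,a\,t_M^{1/2}$.

Put $A=\mathrm{diag}(\delta_i/\pi_i)$ and $b=\Pi r=\Pi\mu-P_u\mu$. Let $a_i$ and $h_i(\omega)$ be the $i$th columns of $\Pi$ and $H(\omega)$. For the paired family write $\Pi_1=\Pi$,
$$H(\omega)=P(\omega^0)\Pi_0+P(\omega^1)\Pi_1,\qquad \bar\omega=\omega^0+\omega^1\in\mathcal H_M,$$
where $P(\cdot)$ is extended linearly.

**Lemma 1** *Assume (A1), (A3) and the bounds on $\hat\pi$ in (A2). Then $\|Q^\top AQ-I\|=o_p(1)$, and with probability tending to one:*

*(a) $Q^\top WQ\succeq cI$, $Q^\top\Delta Q\succeq cI$, $\|\Pi\|+\|\Pi_0\|\le C$ and $\max_i\|a_i\|^2\le C\lambda$;*

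*(b) $\|b\|^2\le C\sum_i(\hat\pi_i-\pi_i)^2r_i^2+o_p(1)B^2$;*

*(c) for the paired family, $R^\circ(\bar\omega)\le CR(\omega)$ for all $\omega$.*

**Proof of Lemma 1** Let $q_i^\top$ be the rows of $Q$, so that $\|q_i\|^2\le\lambda$. The first claim follows from (F1) applied to $\sum_i(\delta_i/\pi_i)q_iq_i^\top$. Both $W$ and $\Delta$ lie between $cA$ and $CI$, and $a_i=Q(Q^\top WQ)^{-1}q_i\delta_i/\hat\pi_i$. This gives (a).

Next, $\|b\|\le C\|Q^\top Wr\|\le C\|Q^\top Ar\|+C\|(W-A)r\|$. Since $Q^\top r=0$,
$$E(\|Q^\top Ar\|^2\mid\mathbf X)=\sum_i(\pi_i^{-1}-1)\|q_i\|^2r_i^2\le C\lambda B^2 ,$$
which gives (b).

For (c), note that $H(\omega)P_u=P(\bar\omega)$. Hence $\|P(\bar\omega)\|_F^2\le\|H(\omega)\|_F^2\le CR(\omega)$, and
$$\|\mu-P(\bar\omega)\mu\|\le\|\mu-H(\omega)\mu\|+\|H(\omega)r\|\le R(\omega)^{1/2}+CB\le CR(\omega)^{1/2}.\qquad\square$$

We now omit the argument $\omega$ when no confusion can arise. Put
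$$g=P_u\mu-H\mu,\qquad V=\sum_ie_i^2\|h_i\|^2,\qquad \bar V=\sum_i\sigma_i^2\|h_i\|^2 .$$
For an $n\times n$ matrix $N$ and a fixed $z\ge1$, define
$$F(N)=\sum_{i\ne i'}N_{ii'}e_ie_{i'},\qquad F_z(N)=\sum_iN_{ii}\big[\min(e_i^2,z)-E\{\min(e_i^2,z)\mid X_i\}\big].$$
Then
$$R=B^2+\|g\|^2+\bar V,\qquad L=B^2+\|g\|^2+V-2g^\top He+F(H^\top H). \tag{5}$$
For $v$ and $N$ depending only on $(\mathbf X,\delta)$, (F2) gives
$$|v^\top e|_p\le C\|v\|,\qquad |F(N)|_p\le C\|N\|_F,\qquad |F_z(N)|_p\le Cz\|N\|_F . \tag{6}$$
For the middle bound, apply (F2) twice to $\sum_ie_i\sum_{i'<i}(N_{ii'}+N_{i'i})e_{i'}$.

**Lemma 2** *Under (A1)–(A4), for each fixed $z$,*
$$\sup_{\omega}\frac{|g^\top\Pi e|+|g^\top He|+|F(\Pi^\top H)|+|F(H^\top H)|+|F_z(H^\top H)|}{R(\omega)}=o_p(1).$$

**Proof of Lemma 2** We show that each of the five terms is at most $O_p(1)\{(\Gamma R)^{1/2}+\Gamma\}$, uniformly in $\omega$, for each of the three choices of $\Gamma$. The lemma then follows from (A4). Throughout we use $\|g\|^2+\|H\|_F^2\le CR$.

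*The choice $\Gamma=d_n$.* Let $P_*$ be the projection onto the sum of the row spaces, so that $\Pi=\Pi P_*$ and $H=HP_*$. Then
$$\|\Pi e\|+\|He\|\le C\|P_*e\|,\qquad \|a_i\|^2+\|h_i\|^2\le C(P_*)_{ii}.$$
Both $\|P_*e\|^2$ and $\sum_i(1+e_i^2)(P_*)_{ii}$ have conditional mean at most $Cd_n$. Writing $F(N)=e^\top Ne-\sum_iN_{ii}e_i^2$ gives all five bounds.

*The choice $\Gamma=K^{1+2/p}$.* Let $\ell_0,\dots,\ell_K$ be random linear functionals on a Euclidean space of dimension at most $K$, with $|\ell_l(v)|_p\le C\|v\|$. For an orthonormal basis $(v_s)$, the squared norm of $\ell_l$ is $\sum_s\ell_l(v_s)^2$, whose $L^{p/2}$ norm is at most $CK$. The largest of these $K+1$ squared norms is therefore $O_p(K^{1+2/p})$.

Put $H_0=\Pi$. By (6), this bound applies to $v\mapsto v^\top H_le$ on the span of the vectors $g(\omega)$. It also applies to $N\mapsto F(H_l^\top N)$ and $N\mapsto F_z(H_l^\top N)$ on the span of $H_1,\dots,H_K$, with the Frobenius norm. Each of the five terms is a convex combination of such functionals evaluated at $g$ or at $H$.

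*The choice $\Gamma=\log n$.* Let $t_1,\dots,t_M\in[0,\bar t\,]$ be monotone, and suppose that $|Z_m|_p\le Ct_m^{1/2}$ and $|Z_m-Z_l|_p\le C|t_m-t_l|^{1/2}$. Form the groups $G_0=\{m:t_m<2\}$ and $G_s=\{m:2^s\le t_m<2^{s+1}\}$, $s\ge1$. By (F3), the variables $2^{-s/2}\max_{G_s}|Z_m|$ have bounded second moments. For $\alpha\ge0$ with $\sum_m\alpha_m\le1$,
$$\sum_s2^s\Big(\sum_{m\in G_s}\alpha_m\Big)^2\le1+\sum_{m,l}\alpha_m\alpha_l\min(t_m,t_l).$$
The Cauchy–Schwarz inequality over the groups gives, uniformly in such $\alpha$,
$$\Big|\sum_m\alpha_mZ_m\Big|^2\le O_p\{\log(2+\bar t\,)\}\Big\{1+\sum_{m,l}\alpha_m\alpha_l\min(t_m,t_l)\Big\}. \tag{7}$$

Write $\varepsilon_j=\Pi_je$ and $P^\perp(\alpha)=\sum_m\alpha_m(I-P_m)$, and let $j,j'\in\{0,1\}$. We apply (7) in two ways, the hypotheses following from (6) and nesting:

- $Z_m=F(\Pi_j^\top P_m\Pi_{j'})$ with $t_m=\mathrm{tr}\,P_m$, and likewise with $F_z$;
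- $Z_m=\varepsilon_j^\top(I-P_m)P_u\mu$ with $t_m=\|(I-P_m)P_u\mu\|^2$.

In both cases $\bar t=O_p(n)$. We obtain
$$\begin{aligned}
|F(\Pi_j^\top P(\alpha)\Pi_{j'})|^2+|F_z(\Pi_j^\top P(\alpha)\Pi_{j'})|^2&\le O_p(\log n)\{1+\|P(\alpha)\|_F^2\},\\
|\varepsilon_j^\top P^\perp(\alpha)P_u\mu|^2&\le O_p(\log n)\{1+\|P^\perp(\alpha)P_u\mu\|^2\}.
\end{aligned}\tag{8}$$
Also, (F3) with $t_m=\|P_m\Pi_{j'}r\|^2\le CB^2$ gives
$$\sup_\alpha|\varepsilon_j^\top P(\alpha)\Pi_{j'}r|\le O_p(1)B. \tag{9}$$
By Lemma 1(c), $\|P(\bar\omega)\|_F^2+\|P^\perp(\bar\omega)P_u\mu\|^2+B^2\le CR$.

Nesting shows that $P(\omega^j)$ and $P(\omega^j)P(\omega^{j'})$ are of the form $P(\alpha)$, with Frobenius norm at most $\|P(\bar\omega)\|_F$. Hence (8) bounds the three quadratic terms.

For the two linear terms, use
$$g=P^\perp(\bar\omega)P_u\mu-\sum_{j}P(\omega^{j})\Pi_{j}r,\qquad
P(\omega^j)P^\perp(\bar\omega)=\Big(\sum_m\omega_m^j\Big)P^\perp(\bar\omega)-P^\perp(\omega^j)P^\perp(\bar\omega).$$
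The last product is of the form $P^\perp(\alpha)$, with $\|P^\perp(\alpha)P_u\mu\|\le\|P^\perp(\bar\omega)P_u\mu\|$. So (8) and (9) bound these terms as well. $\square$

**Proof of Theorem 1** We first compare $L$ with $R$. By (A1), $E\{e_i^2-\min(e_i^2,z)\mid X_i\}\le Cz^{1-p/2}$. Hence, for all $\omega$,
$$V\ge\bar V+F_z(H^\top H)-Cz^{1-p/2}R .$$
At a minimizer of $R$, the difference $V-\bar V$ is at most $F_z(H^\top H)$ plus a nonnegative variable with conditional mean at most $Cz^{1-p/2}\xi_n$. Let $n\to\infty$ and then $z\to\infty$. By (5) and Lemma 2, uniformly in $\omega$,
$$L\ge\{1-o_p(1)\}R,\qquad V\le\{1+o_p(1)\}L,\qquad \inf_\omega L(\omega)=\{1+o_p(1)\}\xi_n . \tag{10}$$

Next we expand the criterion. We have $\Pi Y-HY=(g-He)+b+\Pi e$ and $\|g-He\|^2=L-B^2$. With $y=f-\mu$, (1) becomes
$$\mathcal C(\omega;f)=L+c_n+2\Big\{b^\top(g-He)+g^\top\Pi e-F(\Pi^\top H)+\sum_i(y_i^2-2y_ie_i)a_i^\top h_i\Big\},$$
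where $c_n=\|b+\Pi e\|^2-B^2$ depends on neither $\omega$ nor $f$.

The first term in braces is at most $\|b\|L^{1/2}$ in absolute value, and $\|b\|^2=o_p(\xi_n)$ by Lemma 1(b) and (A5). The next two terms are $o_p(1)L$ by Lemma 2 and (10). Since $|a_i^\top h_i|\le C\lambda^{1/2}\|h_i\|$ and $\|h_i\|\le C$, the last term is at most $C\lambda^{1/2}(\|y\|^2+\|y\|V^{1/2})$ in absolute value. Thus there is $\eta=o_p(1)$ such that, simultaneously for all $\omega$ and all $f\in\mathbb R^n$,
$$|\mathcal C(\omega;f)-L(\omega)-c_n|\le\eta\{L(\omega)+\|f-\mu\|^2\}. \tag{11}$$
In particular, $f$ may depend on the data.

Let $L_t=\|f^{(t)}-\mu\|^2$ and $L_*=\inf_\omega L(\omega)$. By (11),
$$(1-\eta)L_t\le(1+\eta)L_*+2\eta L_{t-1}.$$
On the event $\eta\le1/25$, iterating $\lceil\log n\rceil$ times gives
$$L(\hat\omega)\le\frac{1+3\eta}{1-3\eta}L_*+n^{-2}L_0 .$$
Here $L_0=B^2+\|b+\Pi e\|^2=O_p(\xi_n+n)$, and $\xi_n\to\infty$ in probability by (A4). Together with (10), this proves (2). $\square$

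**Proof of Theorem 2** Lemma 1(c) gives $\xi^\circ\le C\xi_n$. So (A4) and (A5) hold, and Theorem 1 applies. It remains to show that $\xi_n\le\{1+o_p(1)\}\xi^\circ$.

Under (i), consider the average $P^\circ\Pi_0Y$. Its bias has norm at most $\|\mu-P^\circ\mu\|+CB$, and its total variance is $\sigma^2\mathrm{tr}\{P^\circ Q(Q^\top\Delta Q)^{-1}Q^\top P^\circ\}$. Let $D=\mathrm{diag}(\pi_i)$. Applying (F1) after normalization by $Q^\top DQ$, and then the matrix Jensen inequality,
$$(Q^\top\Delta Q)^{-1}\preceq\{1+o_p(1)\}(Q^\top DQ)^{-1}\preceq\{1+o_p(1)\}Q^\top D^{-1}Q .$$
This proves the claim.

Under (ii), consider $P^\circ\Pi Y$. Its bias has norm at most $\|\mu-P^\circ\mu\|+\|b\|$, and $\|b\|^2=o_p(\xi^\circ)$. Its total variance is $\|P^\circ\Pi\Sigma\|_F^2$, where $\Sigma=\mathrm{diag}(\sigma_i)$. Since $P^\circ W\Pi=P^\circ W$,
$$P^\circ\Pi-P^\circ A=P^\circ(W-A)(I-\Pi)+P^\circ P_u(I-A)P_u\Pi .$$
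The first term has squared Frobenius norm $o_p(\xi^\circ)$ by (ii). So does the second, because $\|Q^\top AQ-I\|=o_p(1)$ and $\|P^\circ\|_F^2\le C\xi^\circ$. Finally,
$$\|P^\circ A\Sigma\|_F^2=\sum_i\delta_i\pi_i^{-2}\sigma_i^2\{(P^\circ)^2\}_{ii}.$$
Given $\mathbf X$, the mean of this sum is the variance part of $\xi^\circ$, and its variance is at most $C\xi^\circ$. Chebyshev's inequality completes the proof. $\square$

**Proof of Theorem 3** We begin with the histogram. Hoeffding's inequality and a union bound show that, with probability tending to one, in every cell with at least $\log^2n$ points the response rate is within $(\log n)^{-1/2}$ of the cell average of the $\pi_i$. Hence $\hat\pi_i\ge c$ for all $i$. The remaining cells contain $o(n)$ points in all.

Cell averages minimize sums of squares. The squared deviations of the $\pi_i$ from their cell averages therefore sum to at most $\sum_i\{\pi_i-E(\pi\mid\mathcal P_n)(X_i)\}^2$, which is $o_p(n)$ by martingale convergence. Thus
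$$\sum_i(\hat\pi_i-\pi_i)^4\le\sum_i(\hat\pi_i-\pi_i)^2=o_p(n). \tag{12}$$

Let $\Phi$ be the pilot design matrix. By (F1), $\Phi^\top\Phi\succeq nI/2$ with probability tending to one. Then $(P_m)_{ii}\le Cm/n$ for all $m$ and $i$, which gives (A3). Since $P_mP_l=P_{\min(m,l)}$, it also gives
$$\{(P^\circ)^2\}_{ii}\le C\|P^\circ\|_F^2/n\le C\xi^\circ/n. \tag{13}$$

Let $\rho$ be the vector of the values $\rho_k(X_i)$, and let $\tau^2=E\rho_k^2$. Then $r=\rho-P_u\rho$. If $\tau=0$, then $r=0$ and (A5) is trivial. Otherwise, (4) and Chebyshev's inequality give $\|\rho\|^2=n\tau^2\{1+o_p(1)\}$. Orthogonality gives $E\|\Phi^\top\rho\|^2\le Cnk\tau^2$, so $\|P_u\rho\|^2=O_p(k\tau^2)$. Consequently $B^2=n\tau^2\{1+o_p(1)\}$. By (4) and (12),
$$\sum_i(\hat\pi_i-\pi_i)^2r_i^2\le2\Big\{\sum_i(\hat\pi_i-\pi_i)^4\sum_i\rho_k(X_i)^4\Big\}^{1/2}+2\|P_u\rho\|^2=o_p(B^2).$$
This proves (A5), and part (a) follows from Theorem 1. With (12) and (13), it also proves condition (ii) of Theorem 2, which gives part (b). $\square$

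**Proof of Theorem 4** *Construction.* Put $n_1=2$, $n_j=n_{j-1}^{20}$ and $u_j=n_j^{-1/8}$. Let $X=(J,S,U)$, where $P(J=j)=2^{-j}$, $U$ is uniform on $\{1,\dots,n_j^3\}$ given $J=j$, and $S$ is an independent fair sign. The parameter consists of signs $s_j$ and sign-valued functions $\zeta_j$, $j\ge1$. On $\{J=j\}$ set
$$\mu(X)=1+s_ju_jS\zeta_j(U),\qquad \pi(X)=\tfrac12-\tfrac14\zeta_j(U).$$

At $n=n_j$, divide the sample into classes: one for each value of $X$ with $J<j$, two for $\{J=j,\,S=\pm1\}$, and one for $\{J>j\}$. The pilot is spanned by the class indicators. The two models replace the two indicators with $J=j$ by the single regressor
$$v_\pm=(1\pm u_jS/2)\,1\{J=j\}.$$
Then $k=O(n^{0.15})$, and for large $j$ each class has probability at least $n^{-0.2}$. So $\lambda=O_p(n^{-0.8})$, and (A1)–(A3) hold for every parameter. Write $u=u_j$, $\mathcal I=\{i:J_i=j\}$ and
$$x=u^2|\mathcal I|=2^{-j}n^{3/4}\{1+o_p(1)\}.$$

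Give the parameter the prior under which all signs are independent, each $s_j$ is fair, and each value of $\zeta_j$ is $1$ with probability $3/4$. For almost every parameter, the average of $\zeta_j$ tends to $1/2$. For such a parameter $B^2=\{3/4+o_p(1)\}x$, and (A4) follows because $d_n\le k$.

We now work under the joint law of parameter and data. With probability at least $1-1/n$, the $U_i$, $i\in\mathcal I$, are distinct. Condition on such covariates. The signs $\chi_i=\zeta_j(U_i)$ are then independent, and
$$P(\delta_i=1,\chi_i=1)=P(\delta_i=1,\chi_i=-1)=3/16 .$$
For an observed $i\in\mathcal I$, therefore, $\mu_i-1=\pm u$ with equal probabilities, whatever the value of $s_j$. Hence the observed data are independent of $s_j$.

*The oracles.* Consider the model containing $v=v_{s_j}$. We have
$$\sum_{i\in\mathcal I}(\mu_i-v_i)^2=u^2\sum_{i\in\mathcal I}(\chi_i-\tfrac12)^2=\{3/4+o_p(1)\}x.$$
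Outside $\mathcal I$, its squared approximation error is at most $nu_{j+1}^2=o(1)$. Its variance term is $O(k)$. Thus $\xi_\pi\le\{3/4+o_p(1)\}x$.

The vector $\Pi_0Y$ consists of complete-case class means. Outside $\mathcal I$, its squared error is $O_p(k)$. On $\mathcal I$, it differs from the vector of ones by $O_p(1)$ in norm. The projection of that vector of ones onto $v$ is $\{1+O_p(u^2+u|\mathcal I|^{-1/2})\}v$. So on $\mathcal I$ the fit of this model is within $o_p(x^{1/2})$ of $v$, and $\inf_\omega L(\omega)\le\{3/4+o_p(1)\}x$.

*An arbitrary estimator.* Given the data and $s_j$, the $\mu_i$, $i\in\mathcal I$, are independent. If $\delta_i=1$, the conditional variance of $\mu_i$ is
$$u^2[1-\tanh^2\{u(Y_i-1)\}]\ge u^2-u^4(Y_i-1)^2.$$
If $\delta_i=0$, the conditional mean is $1+0.8s_juS_i$ and the conditional variance is $0.36u^2$.

For at least one value of $s_j$, the squared distance from $\bar\mu$ to these conditional means, summed over the missing $i\in\mathcal I$, is at least $0.64u^2$ times their number. Since $s_j$ is fair given the data, this happens with probability at least $1/2$. In that case the conditional mean $\mathcal E$ of $\sum_{i\in\mathcal I}(\bar\mu_i-\mu_i)^2$ is at least $\{1-o_p(1)\}x$. The conditional variance of this sum is at most $8u^2\mathcal E$, because $|\mu_i-1|=u$. Chebyshev's inequality then gives $\|\bar\mu-\mu\|^2\ge\{1-o_p(1)\}x$.

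Since $4/3>1.3$, the event in the theorem has joint probability at least $1/2-o(1)$. By the reverse Fatou lemma, the prior mean of the limit superior in the theorem is at least $1/2$. The asserted inequality therefore holds on a set of parameters of positive prior probability, and almost all of these satisfy (A4). $\square$
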